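# Superpolynomial Stalling of the Strongly Convergent Algorithm for Generalized Networks under Cyclic and Random Pricing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For pure networks, strongly feasible bases combined with cyclic or random pricing allow only polynomially many consecutive degenerate pivots (in expectation, for random pricing). We show that this guarantee fails for the strongly convergent bases of generalized networks. On suitable networks with $n$ nodes and $O(n)$ arcs, Cunningham's cyclic rule stalls for $2^{\Omega(n)}$ pivots with a suitable arc order, and for $2^{\Omega(n/\log n)}$ pivots with almost every order. Random-Edge stalls for $2^{\Omega(\sqrt n)}$ pivots with high probability. The multipliers can all be equal, or all but four can be 1. The same bounds hold for nondegenerate pivots on deterministic Markov decision processes whose discount factor is part of the input. For those processes, deciding whether a given action is ever used is PSPACE-complete for Cunningham's rule and for Howard's policy iteration.

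## 1. INTRODUCTION

In a generalized network (GN), the flow entering an arc is multiplied by a positive constant before it leaves. Primal simplex codes for GN problems spend most of their pivots without changing the flow. Elam, Glover and Klingman [6] addressed this with their *strongly convergent* (SC) algorithm. It selects the outgoing arc so that all node potentials move in one direction during degenerate pivots. This excludes cycling. The larger aim was to keep degenerate sequences short, that is, to exclude *stalling*.

For pure networks that aim was reached. There the SC bases are Cunningham's strongly feasible bases [3]. Cunningham [4] showed that they can stall if an eligible arc is neglected for a long time, and that they cannot stall otherwise. More precisely, call a sequence of pivots a stage if every arc is ineligible at some point in it. A degenerate sequence on $n$ nodes contains at most $n$ stages. Polynomial bounds follow for cyclic pricing, for candidate lists that are emptied before they are refilled, and, in expectation, for random pricing. Orlin [12] proved a polynomial bound for Dantzig's rule on pure networks, and showed that the SC rule is equivalent to a lexicographic rule. Kukharenko and Sanità [11] prevent stalling in any linear program, but their rule needs an improving feasible direction.

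Monotonicity of the potentials, on which Cunningham's proof rests, is exactly what [6] extends to generalized networks. We show that his conclusion does not extend. Our results are these.

(1) There are GN problems on which the SC algorithm stalls for $2^{\Omega(n)}$ pivots under cyclic pricing with a suitable arc order, for $2^{\Omega(n/\log n)}$ pivots with almost every order, and for $2^{\Omega(\sqrt n)}$ pivots under Random-Edge with high probability. Four multipliers different from 1 suffice (Theorem 2).

(2) The same bounds hold for the simplex method on deterministic Markov decision processes (MDPs) with one discount factor, given in the input. These linear programs are nondegenerate, so no choice of outgoing arc can help (Theorem 2).

(3) On such processes, deciding whether an arc ever enters is PSPACE-complete for Cunningham's rule and for Howard's policy iteration [10]. The corresponding gap problem for Random-Edge is PSPACE-hard (Theorem 3).

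The closest earlier work is that of Zhong and Ye [14]. They proved that Howard's method takes exponentially many iterations on deterministic MDPs by making it drive a binary counter, and their theorem prompted our construction. Howard's method switches all nodes simultaneously from the same potentials. A simplex method recomputes the potentials after every switch, and under Random-Edge the order of the switches cannot be prescribed. Our network computes correctly for every order of switches that meets three loose timing conditions.

For general linear programs, Avis and Friedmann [2] gave an exponential bound for Cunningham's rule, and Friedmann, Hansen and Zwick [9] gave the bound $2^{\Omega(n^{1/4})}$ for Random-Edge. Both use MDPs with random transitions, which are not generalized networks. Hardness of predicting a simplex path was studied in [1, 5]. Fearnley and Savani proved PSPACE-completeness for Dantzig's rule on MDPs with random transitions [7] and for strategy improvement in two-player games [8]. We follow them in iterating a Boolean map. We also borrow three standard devices from circuit design: two wires for each bit, resetting before evaluation, and the carry-save counter.

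## 2. PROBLEM STATEMENT

The GN problem is

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad 0\le x\le U.$$

The column of an arc $e=(u,v)$ has $-1$ in row $u$ and the *multiplier* $a_e>0$ in row $v$. We call $r_e=-c_e$ the *reward* of $e$. Given node potentials $\pi$, the *offer* of $e$ is

$$r_e+a_e\pi(v).$$

A basic arc offers exactly $\pi(u)$. A nonbasic arc with zero flow is *eligible* if it offers more than $\pi(u)$. A *slack arc* at $v$ has the single entry $+1$ in row $v$. At zero flow it is eligible if $\pi(v)$ exceeds its cost.

We consider three rules.

*Cyclic pricing with list size $K$.* The arcs have a fixed cyclic order. The scan resumes where it last stopped, and continues until $K$ eligible arcs have been listed or one revolution is complete. Listed arcs then enter one at a time, in any order, until the list is empty. An arc is dropped from the list as soon as it is ineligible. The case $K=1$ is *Cunningham's rule*, also called least recently considered.

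*Random-Edge.* The incoming arc is chosen uniformly among the eligible arcs.

*Howard's method.* All nodes with an eligible outgoing arc switch simultaneously, each to an outgoing arc of largest offer.

Suppose that all multipliers equal one number $\beta<1$, that $b=-\mathbf 1$, and that there are no upper bounds or slack arcs. The GN problem is then the usual linear program of a deterministic MDP with discount factor $\beta$. Nodes are states and arcs are actions.

## 3. BACKGROUND

A *policy* chooses one outgoing arc at every node so that every resulting cycle has multiplier product less than 1. The *path of $u$* is obtained by following chosen arcs from $u$.

Let $P$ be the matrix with entry $a_e$ in position $(u,v)$ for each chosen arc $e=(u,v)$. Then $(I-P)^{-1}=I+P+P^2+\cdots$ is nonnegative. Hence a policy is a basis, and its potentials are $(I-P)^{-1}r$, where $r$ lists the chosen rewards.

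At zero flow, a policy is an SC basis. In the terminology of [6], the head of the arc chosen at $u$ is the predecessor of $u$. The mirror of that arc has lower leeway, and the loop factor of a cycle is its multiplier product. Theorem 3 of [6] states that the SC algorithm selects the unique blocking arc whose removal leaves an SC basis. This is all we need from that paper.

**Remark 1.** Let $e$ be eligible for a policy, and let $f$ be the arc chosen at its tail. Suppose that replacing $f$ by $e$ gives a policy. If $b=-\mathbf 1$ and there are no upper bounds, this exchange is the nondegenerate simplex pivot on $e$. If $b=0$ and the flow is zero, it is the pivot made by the SC algorithm, and it is degenerate.

*Proof.* For $b=-\mathbf 1$, both policies have strictly positive basic flows. This proves the first assertion, and shows that raising the flow on $e$ lowers the flow on $f$. The latter fact does not depend on $b$. At zero flow $f$ therefore blocks at once, and its removal leaves an SC basis. ∎

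A *step* switches some set of nodes, possibly empty, to eligible arcs. If the result is a policy with matrix $P'$, the potentials change by $(I-P')^{-1}$ times a nonnegative vector. Thus **potentials never decrease**.

An arc $(u,v)$ is *served* by a step if $\pi(u)$ after the step is at least the offer of the arc before the step. An arc is served if it enters or if it is not eligible. A step of Howard's method serves every arc.

## 4. THE NETWORK

### 4.1 Boolean Systems

A *Boolean system* consists of a map $F:\{0,1\}^D\to\{0,1\}^D$, an initial state $y^0$, nonnegative integer weights $w_1,\dots,w_D$, and an integer $T\ge4$. Write

$$y^{t+1}=F(y^t),\qquad w(y)=\sum_j w_jy_j,\qquad W=\sum_j w_j.$$

We require

$$w(y^t)=t\qquad(0\le t\le T).\tag{1}$$

The map is specified by one formula for each of the $2D$ literals $y_j,\neg y_j$. The formula of a literal is true at $y$ exactly when the literal is true at $F(y)$. Each formula is a conjunction of $q$ clauses, and each clause is a nonempty disjunction of literals. Repeating clauses lets us use the same $q$ throughout.

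**Remark 2.** For every $d\ge2$ there is a Boolean system with $D=2d+2$, $T=2^d$, $q=2$, and at most two literals in each clause.

*Proof.* Take bits $\sigma_i,\kappa_i$ of weight $2^i$ for $0\le i\le d$, all initially zero. Update them by

$$\sigma_i'=\sigma_i\oplus\kappa_i,\qquad \kappa_0'=1,\qquad \kappa_{i+1}'=\sigma_i\wedge\kappa_i\quad(i<d).$$

The weight rises by exactly 1 unless $\sigma_d=\kappa_d=1$, which requires weight at least $2^{d+1}$. Each update and its negation can be written with two clauses of at most two literals. ∎

### 4.2 Nodes and Arcs

Fix a Boolean system and an integer $k\ge4$, and put $L=512k$. The network consists of four *registers*, four *rails*, and one *clock node* $z$. The registers are $R_s$, with $s$ read modulo 4. Register $R_s$ has the following parts in series:

1. a *hub* $h_s$;
2. a *timer*, which is a path of $16k$ nodes;
3. for each $j=1,\dots,D$, a *junction* node followed by two parallel *branches*, one for $y_j$ and one for $\neg y_j$;
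4. a *latch*, which is a path $\lambda_1,\dots,\lambda_L$.

The branch of a literal is a path made of $q$ *segments* of $L$ nodes, one for each clause in the formula of that literal. The first node of a branch is its *entry*. Both branches lead to the next junction, or to $\lambda_1$ if $j=D$. An arc from $\lambda_L$ to $h_s$ completes the register.

All these arcs are *forward arcs*. A cycle of forward arcs is a *register cycle*. It picks one branch at each junction, and so encodes a state $y$. All register cycles have the same length $H$. The *position* $p(u)\in\{0,\dots,H-1\}$ of a register node is its forward distance from the hub. For $0\le s\le T$, let $C_s$ be the cycle of $R_s$ that encodes $y^s$.

Timers, segments and latches are called *lines*. The remaining arcs are as follows.

- The clock node has an arc to each hub.
- The rail attached to $R_s$ is a path $\rho_1,\dots,\rho_L$ followed by an arc from $\rho_L$ to $h_{s+1}$. It is not counted as part of the register.
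- Every line node has a *hold arc*. For a timer or segment node it leads to $z$. For $\lambda_j$ it leads to $\rho_j$.
- A segment node of $R_s$ has one *release arc* for each literal in its clause. This arc leads to the entry of that literal's branch in $R_{s-1}$.
- A latch node of $R_s$ has one release arc, which leads to $h_{s-1}$.

A line node *holds* if its hold arc is chosen. A line is *armed* if all its nodes hold, and *cut* if its first node holds.

An armed line can return to its forward arcs in two ways. If its release arcs make good offers, its nodes can turn forward in parallel. Otherwise they must turn one after another, starting from the end. A cycle in one register uses this difference in speed to select the cycle formed in the next.

### 4.3 Multipliers and Rewards

Let $n$ be the number of nodes, and put

$$\mu=\frac1{100n^2},\qquad \varepsilon=\frac{\mu}{10n},\qquad B=10W+20n,\qquad \delta=\frac{\varepsilon}{3nB}.$$

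The four arcs leaving the hubs have multiplier $1-\delta$. All other arcs have a common multiplier $\beta$, which may be either $1-\delta$ or $1$. The proofs cover both choices.

For $p\ge1$ let $g_p=(1-\delta)\beta^{p-1}$, the multiplier product from a hub to position $p$. Let $\gamma=g_H$. Then $g_p\ge\frac12$ for $p\le H$, and $\delta\le1-\gamma\le n\delta$.

The table gives the rewards, together with two approximations used in the estimates. Here $p$ is the position of the tail.

| Arc | Reward $r_e$ | Nominal reward $\bar r_e$ | Toll |
|---|---|---|---|
| junction to the entry for the positive literal $y_j$ | $10(1-\gamma)w_j/g_p$ | $0$ | $0$ |
| hold arc to $z$ | $-15-\mu p$ | $-15-\mu p$ | $15$ |
| release arc | $-14+\mu p$ | $-14+\mu p$ | $14$ |
| hold arc of $\lambda_j$ | $\delta(L-j)/L$ | $0$ | $0$ |
| last arc of a rail | $-8$ | $-8$ | $8$ |
| any other arc | $0$ | $0$ | $0$ |

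All numbers have encoding length polynomial in $n$ and $\log W$.

Suppose that a policy contains the register cycle encoding $y$. Its hub $h$ satisfies $\pi(h)=10(1-\gamma)w(y)+\gamma\pi(h)$, so

$$\pi(h)=10\,w(y).\tag{2}$$

In any policy, the hold arc of $\lambda_j$ in $R_s$ offers

$$E_j=\delta(L-j)/L+\beta^{L-j+1}Y,\qquad\text{where } Y=-8+\beta\pi(h_{s+1}).\tag{3}$$

In particular,

$$\beta^{i-j}E_i<E_j\qquad(i>j).\tag{4}$$

Call a policy *admissible* if all its cycles are register cycles.

**Remark 3.** An admissible policy has the following properties.

(a) The offer of any arc $e=(u,v)$ is within $\varepsilon$ of $\bar r_e+\pi(v)$.

(b) If the path of $u$ ends in a cycle encoding $y$, then $\pi(u)\le10w(y)+n\varepsilon$. Moreover, $\pi(u)$ is within $0.02$ of $10w(y)$ minus the total toll on the path.

(c) Every step produces an admissible policy.

*Proof.* Every node reaches a hub on a cycle in fewer than $n$ arcs, and $|r_e|\le16$. By (2), all potentials have absolute value at most $B$. The error in (a) is therefore at most $|r_e-\bar r_e|+\delta B\le2n\delta B+\delta B\le\varepsilon$.

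Summing (a) along the path gives (b). Indeed, nominal rewards are nonpositive, and their terms in $\mu$ total at most $\mu n^2=0.01$ in absolute value.

For (c), take a cycle present after the step. Under the old potentials, each of its arcs offers at least the potential of its tail. Summing (a) around the cycle gives $\sum\bar r_e\ge-n\varepsilon$, so the cycle has no arc with positive toll. A cycle that leaves a register must pay a toll. The cycle is thus a register cycle, and its multiplier product is $\gamma<1$. ∎

We write $\xi\lesssim\eta$ for $\xi\le\eta+0.1$, and similarly $\gtrsim$. This tolerance absorbs the errors of Remark 3 whenever we compare tolls. Comparisons on the scale of $\mu=10n\varepsilon$ are written out.

## 5. THE PIVOT SEQUENCE

### 5.1 Fundamental Definitions

The *initial policy* contains $C_1$ and $C_2$. All other line nodes hold, the clock node chooses $h_2$, and the remaining junctions choose arbitrarily. Its only cycles are $C_1$ and $C_2$. By Remark 3, every policy reached from it is admissible.

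A *run* is a sequence of steps from the initial policy, made at strictly increasing positive times, with finitely many in any bounded interval. The policy at time $\theta$ is the result of all steps up to and including that time. A *round* is a time interval $(\theta,\theta+8]$.

Divide the forward arcs leaving the nodes of each line into *blocks* of $k$ consecutive arcs. A timer has 16 blocks, and every other line has 512. Number the arcs of a block $e_1,\dots,e_k$ from the last to the first.

A block is *swept* if $e_1,\dots,e_k$ are served at increasing times. It is *chained* if they enter at increasing times and each $e_{j+1}$ is ineligible just before $e_j$ enters.

A run is *regular* if the following hold during $[0,168T]$.

(R1) Every arc is served in every round.

(R2) Every block is swept in every round.

(R3) Whenever a block is chained, more than one time unit separates the entry of $e_1$ from that of $e_k$.

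Throughout Section 5 the run is regular and all times lie in this range.

For $1\le s\le T$, a segment of $R_s$ is *$s$-blocked* if its clause is false at $y^{s-1}$. A branch of $R_s$ lies on $C_s$ exactly when it has no $s$-blocked segment.

For $2\le t<T$, an admissible policy is a *$t$-policy* if it satisfies three conditions.

(P1) It contains $C_t$ and does not contain $C_{t+1}$.

(P2) The latch of $R_{t+2}$ is cut, and so is every $s$-blocked segment of $R_s$ for $s=t-1,t,t+1$.

(P3) $\pi(z)\ge10(t-1)-\varepsilon$ and $\pi(h_{t-1})\ge10(t-1)$.

The initial policy is a 2-policy. We will show that three things happen while the run passes through $t$-policies. The latch of $R_{t-1}$ is armed, the timer and segments of $R_{t+2}=R_{t-2}$ are armed, and $C_{t+1}$ is assembled in $R_{t+1}$. The timer of $R_{t+1}$ makes the last of these finish after the other two.

### 5.2 Special Properties of a $t$-Policy

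**Remark 4.** A $t$-policy has the following properties.

(a) Its only cycles are $C_t$ and possibly $C_{t-1}$. All potentials are at most $10t+n\varepsilon$, and those on $C_t$ are at least $10t-n\varepsilon$. Also $\pi(h_t)=10t$ and $\pi(h_{t-1})\lesssim10t-8$.

(b) We have $\pi(u)\lesssim10t-14$ if $u$ lies in $R_{t+1}$ or $R_{t+2}$, or if $u$ is the entry of a branch of $R_s$ not on $C_s$ for $s=t-1$ or $t$.

(c) No eligible arc leaves a node of $C_t$.

(d) No release arc is eligible at a holding node that lies in $R_{t-1}$, in $R_{t+2}$, or in an $s$-blocked segment of $R_s$ for $s=t$ or $t+1$.

*Proof.* (a) By (P2), $R_{t+2}$ contains no cycle, and for $s=t-1,t,t+1$ the only possible cycle in $R_s$ is $C_s$. Condition (P1) excludes $C_{t+1}$. The bounds follow from (1), (2) and Remark 3. For the last one, the path of $h_{t-1}$ either pays a toll or ends in $C_{t-1}$.

(b) A path starting in $R_{t+1}$ or $R_{t+2}$ must leave that register. It either pays a toll of at least 14, or pays 8 and reaches $h_{t+2}$ or $h_{t-1}$. In the second case it pays another toll or ends in $C_{t-1}$. A path starting at one of the stated entries cannot pass the first node of a blocked segment. It leaves the branch with a toll of at least 14.

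(c) A hold or release arc at a node of $C_t$ offers $\lesssim10t-8$. An arc into a branch not on $C_t$ offers $\lesssim10t-14$, by (b).

(d) Part (b) applies to the head of each release arc in question, so the arc offers $\lesssim10t-28$. By (P3), a holding segment node has potential $\gtrsim10t-25$. A holding latch node in $R_{t+2}$ or $R_{t-1}$ has potential $\gtrsim10t-18$. ∎

**Remark 5.** Suppose that a line is armed just before time $\theta$, or that $\theta=0$ and it is armed initially. Suppose also that at every step in $[\theta,\theta']$, no release arc is eligible at a holding node of the line. If the line is not cut at time $\theta'$, then $\theta'-\theta$ exceeds its number of blocks.

*Proof.* If two consecutive nodes of a line hold, the forward arc between them is ineligible. For a latch this is (4). For the other lines, the potential of the second node is smaller by $\mu>\varepsilon$.

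Consider the longest initial part of the line whose nodes have held without interruption since the line was armed. The only arc leaving one of these nodes that can be eligible is the forward arc of the last node. So this part loses at most one node in each step, through that forward arc. The preceding forward arc is ineligible just before that step.

By the time the first node stops holding, all blocks have been chained, one after another. Now apply (R3). ∎

**Remark 6.** Suppose that all policies during $[\theta,\theta']$ are $t$-policies, where $\theta'\ge\theta+16$. At time $\theta'$ we have $\pi(z)\ge10t-\varepsilon$, the latch of $R_{t-1}$ is armed, and the timer and all segments of $R_{t+2}$ are armed.

*Proof.* The arc $(z,h_t)$ is served in the first round. From then on $\pi(z)\ge10t-\varepsilon$. By Remark 4, $z$ must then choose $h_t$, so $\pi(z)$ is constant.

*The latch of $R_{t-1}$.* The offers $E_j$ in (3) are constant during the interval, with $Y=-8+10\beta t$. After one round,

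$$\pi(\lambda_j)\ge E_j\gtrsim10t-8.$$

Suppose that $\lambda_j$ does not hold at time $\theta'$. Its path cannot pay a toll of 14 or more, and cannot end in $C_{t-1}$. It therefore follows forward arcs to another latch node $\lambda_i$ that holds. By (4), $i>j$ is impossible.

Hence $i<j$, and the path goes around the register through $h_{t-1}$. By (P2) it uses the branches of $C_{t-1}$. Since $g_{p(\lambda_i)}\beta^{L-i+1}=\gamma$,

$$\begin{aligned}\pi(h_{t-1})&=10(1-\gamma)(t-1)+g_{p(\lambda_i)}E_i\\&\le10(1-\gamma)(t-1)+\gamma Y+\delta\\&=Y-(1-\gamma)\bigl(Y-10(t-1)\bigr)+\delta\;<\;Y.\end{aligned}$$

The last inequality uses $Y-10(t-1)>1$ and $1-\gamma\ge\delta$. It follows that

$$\pi(\lambda_j)=\beta^{L-j+1}\pi(h_{t-1})<E_j,$$

a contradiction.

*The timer and segments of $R_{t+2}$.* Let $u$ be one of their nodes. After the first round its hold arc makes a constant offer $E\gtrsim10t-15$. After the second round, $\pi(u)\ge E$.

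Suppose that $u$ does not hold at time $\theta'$. The latch of $R_{t+2}$ is cut, so the path of $u$ leaves the register in one of three ways.

- It uses a release arc. Then $\pi(u)\lesssim10t-28$, by Remark 4(b).
- It uses the hold arc of $\lambda_1$. Then $\pi(u)\lesssim10t-16$, by Remark 4(a).
- It uses a hold arc to $z$ at a larger position. Then $\pi(u)\le E-\mu+n\varepsilon$.

Each case contradicts $\pi(u)\ge E$. ∎

**Remark 7.** The policies during an interval $[\theta,\theta+168]$ cannot all be $t$-policies.

*Proof.* Suppose that they are, and divide the interval into 21 rounds. Put

$$f(p)=10t-14+\mu p.$$

By Remark 4, a hold or release arc of $R_{t+1}$ with tail at position at most $p$ always offers at most

$$f(p)+(n+1)\varepsilon.\tag{5}$$

*Round 1.* Every clause on $C_{t+1}$ is true at $y^t$. So every segment or latch node $u$ of $C_{t+1}$ has a release arc whose head lies on $C_t$. Once that arc is served,

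$$\pi(u)\ge f(p(u))-(n+1)\varepsilon.$$

*Rounds 2 and 3.* Consider a node $u$ of $C_{t+1}$ from the first junction up to $\lambda_{L-1}$. It reaches a segment or latch node in one or two arcs of $C_{t+1}$. Hence after round 3,

$$\pi(u)\ge f(p(u)+1)-(n+3)\varepsilon.\tag{6}$$

This exceeds (5) with $p=p(u)$. From now on, each segment or latch node of $C_{t+1}$ other than $\lambda_L$ chooses its forward arc.

*Round 4.* Take a junction of $R_{t+1}$, and let $p$ be the last position in its branches. The branch on $C_{t+1}$ now consists of chosen arcs. Applying (6) at its last node shows that its entry has potential at least $f(p+1)-(2n+3)\varepsilon$. After round 4 the junction has potential at least $f(p+1)-(2n+4)\varepsilon$.

The other branch contains a cut segment. If the junction chose that branch, (5) would bound its potential by $f(p)+(2n+1)\varepsilon$, which is smaller. So from now on every junction chooses the branch on $C_{t+1}$.

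*Rounds 5 to 20.* By (R2), the 16 blocks of the timer are swept in turn, from the last to the first. By (6) at the first junction, all timer nodes then have potential $\gtrsim10t-14$. Their hold arcs offer $\lesssim10t-15$, so from now on they choose their forward arcs.

*Round 21.* Every node of $C_{t+1}$ except $\lambda_L$ now chooses its arc on $C_{t+1}$. By (P1), $\lambda_L$ does not. Its hold arc offers $\lesssim10t-22$, which is below its potential. It therefore chooses its release arc to $h_t$, and its potential is constant throughout the round. But its forward arc offers

$$10\beta(1-\gamma)(t+1)+\gamma\,\pi(\lambda_L)>\pi(\lambda_L),$$

because $\pi(\lambda_L)\lesssim10t-14$. This arc is not served in round 21, contrary to (R1). ∎

### 5.3 The Simulation Theorem

**Theorem 1.** For every regular run there are times $0=\theta_2<\theta_3<\dots<\theta_T$ such that, for $2\le t<T$,

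$$16<\theta_{t+1}-\theta_t\le168,$$

all policies during $[\theta_t,\theta_{t+1})$ are $t$-policies, and the step at time $\theta_{t+1}$ creates $C_{t+1}$.

*Proof.* Suppose that the assertion holds for all earlier intervals and that the policy at $\theta_t$ is a $t$-policy. This is true for $t=2$. Let $\theta_{t+1}$ be the time of the first later step that produces a policy other than a $t$-policy. By Remark 7, $\theta_{t+1}\le\theta_t+168$.

We first show that the lines named in (P2) are still cut at time $\theta_{t+1}$.

Take an $s$-blocked segment of $R_s$, where $s\in\{t-1,t,t+1\}$. If $s\le3$, it is armed initially. Otherwise it is armed just before $\theta_{s-1}$, by Remark 6 with index $s-2$. Every step from then through $\theta_{t+1}$ starts from a $t'$-policy with $s-2\le t'\le s+1$. Remark 4(d) covers the segment for each of these four values. The elapsed time is at most $3\cdot168<512$, so the segment is still cut by Remark 5.

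The latch of $R_{t+2}$ is armed initially if $t=2$. Otherwise it is armed just before $\theta_t$, by Remark 6 with index $t-1$. Remarks 4(d) and 5 show in the same way that it is still cut.

Condition (P3) persists because potentials never decrease, and $C_t$ persists by Remark 4(c). The policy at $\theta_{t+1}$ can therefore fail to be a $t$-policy only by containing $C_{t+1}$.

In particular, the timer of $R_{t+1}$ is no longer cut. It was armed initially if $t=2$, and just before $\theta_t$ otherwise. It has no release arcs, so Remark 5 gives $\theta_{t+1}>\theta_t+16$.

Finally, suppose that $t+1<T$. Remark 6 now applies with index $t$. Just before $\theta_{t+1}$, the latch of $R_{t-1}=R_{t+3}$ is armed, as are the timer and segments of $R_{t+2}$. By Remarks 4(d) and 5, one step leaves all these lines cut. Thus the new policy does not contain $C_{t+2}$, and it satisfies (P2) for $t+1$. It satisfies (P3) for $t+1$ by Remark 6 and $\pi(h_t)=10t$. This completes the induction. ∎

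## 6. COMPUTATIONAL CONSEQUENCES

### 6.1 The Pricing Rules Produce Regular Runs

We will attach a few extra arcs to the network. They will not affect its policies during the simulation, and a step on such an arc counts as an empty step. Let $m$ be the total number of arcs. If a rule terminates, we continue its run with empty steps.

**Remark 8.** Times can be assigned so that the run is regular in each of the following cases.

(a) Howard's method, with $k=4$.

(b) Cyclic pricing with any list size, with $k=4$, if the arcs of each block are consecutive in the order and follow the direction of the line.

(c) Cyclic pricing with any list size and a uniformly random order, except with probability $O(Dq)\,e^{-\Omega(k)}$.

(d) Random-Edge, except with probability $O(mT)\,e^{-\Omega(k)}$.

*Proof.* (a) Make one step at each positive integer time. Every step serves every arc, and chaining a block takes at least three time units.

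(b), (c) Treat the scanning of an arc as an empty step, and space the scans equally so that a revolution takes time $4/k$. Place the pivots of a list before the next scan.

An arc is served within one revolution of being scanned: it is ineligible at the scan, or it enters, or it is dropped as ineligible. So every arc is served in every interval $(\theta,\theta+8/k]$. This gives (R1) and (R2).

Suppose that a block is chained. The arc $e_{j+1}$ is not on the list when $e_j$ enters, so it must be scanned after that pivot and before its own. Hence $e_2,\dots,e_k$ are scanned in this order between the entries of $e_1$ and $e_k$.

In case (b), $e_{j+1}$ immediately precedes $e_j$ in the order. These scans then span at least $2(1-1/m)>1$ time units.

In case (c), fix a starting point of the order. Each $j\in\{2,\dots,k-1\}$ for which $e_{j+1}$ precedes $e_j$ forces the scan to pass that point. Condition (R3) holds for the block if there are at least $k/4+2$ such indices. Their number is the sum of two binomial variables, one for odd $j$ and one for even $j$, with total mean $(k-2)/2$. Hoeffding's inequality bounds the probability of failure by $O(e^{-\Omega(k)})$. There are $O(Dq)$ blocks.

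(d) Give the arcs independent Poisson clocks of rate $k/4$. When a clock rings, its arc enters if it is eligible. The pivots have the distribution of Random-Edge, and every ring serves its arc.

Fix a block and an interval of length $\ell$. Wait for a ring of $e_1$, then for a ring of $e_2$, and so on. All $k$ waits finish within the interval with probability $\Pr[\mathrm{Poisson}(k\ell/4)\ge k]$. By Chernoff's bounds, this is at least $1-e^{-\Omega(k)}$ for $\ell=7$ and at most $e^{-\Omega(k)}$ for $\ell=2$. A given arc fails to ring in an interval of length 7 with probability $e^{-7k/4}$.

Every round contains an interval of length 7 with integer ends. Every interval of length 1 lies in an interval of length 2 with integer ends. A union bound over the $O(T)$ such intervals, and over all arcs and blocks, proves (d). ∎

### 6.2 Stalling

**Theorem 2.** For each of the following three statements and every large $n$, there is a GN problem with at most $n$ nodes and $4n$ arcs, with rational data of polynomial length, and with an SC basis of a nonoptimal flow, for which the statement holds when the SC algorithm starts from that basis.

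(a) For a suitable arc order, cyclic pricing with any list size makes $2^{\Omega(n)}$ consecutive degenerate pivots.

(b) For a $1-o(1)$ fraction of all arc orders, cyclic pricing with any list size makes $2^{\Omega(n/\log n)}$ consecutive degenerate pivots.

(c) With probability $1-o(1)$, Random-Edge makes $2^{\Omega(\sqrt n)}$ consecutive degenerate pivots.

The problem has one slack arc. The multipliers of the other arcs can be taken all equal, or all equal to 1 with four exceptions.

The same three bounds hold for the number of nondegenerate simplex pivots on deterministic MDPs with at most $n$ states, at most four actions in each state, and a single discount factor depending on $n$.

*Proof.* Apply the construction to the counter of Remark 2. The network has $\Theta(dk)$ nodes, at most four arcs leave each node, and $T=2^d$. In the three cases take

$$k=4,\qquad k=\lceil M\log d\rceil,\qquad k=Md,$$

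where $M$ is a sufficiently large integer constant. The failure probabilities in Remark 8 then tend to zero. Choose $d$ as large as the bound on the number of nodes permits. This gives $d=\Omega(n)$, $\Omega(n/\log n)$ and $\Omega(\sqrt n)$, respectively.

Put $b=0$ and $U=\mathbf 1$, and add a slack arc of cost $10T-5$ at $h_T$. The zero flow is not optimal. By (2), a small amount of flow introduced by the slack arc and absorbed on $C_T$ has net cost $-5$ per unit.

By Remark 4(a), the slack arc is ineligible at every $t$-policy with $t<T$. By Remarks 1 and 3(c), each pivot on another arc is degenerate and is a step in the sense of Section 3. Theorem 1 now gives at least $T-2$ consecutive degenerate pivots.

For the last assertion, take $\beta=1-\delta$ and $b=-\mathbf 1$, and omit the slack arc and the upper bounds. By Remark 1, the steps are nondegenerate simplex pivots. ∎

### 6.3 Predicting the Path

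**Theorem 3.** Let the input be a deterministic MDP with a rational discount factor, an initial policy, and an arc $e^+$. For Cunningham's rule, let it also include the arc order. Deciding whether $e^+$ ever enters is PSPACE-complete for Howard's method and for Cunningham's rule. For Random-Edge, it is PSPACE-hard to distinguish inputs on which $e^+$ enters with probability at least $2/3$ from those on which it enters with probability at most $1/3$.

*Proof.* The two deterministic rules can be simulated in polynomial space, with ties in Howard's method broken by index.

For hardness, take a deterministic Turing machine that halts and uses polynomial space, together with an input. Let halting configurations repeat forever. Encode configurations so that each new bit depends on a bounded number of old bits, and so that one bit $\alpha$ records acceptance. Give these bits weight zero.

Choose $d$, polynomial in the input length, so that the machine halts within $2^d-2$ moves. Add an ordinary binary counter $\xi_0,\dots,\xi_{d-1}$ with weights $2^i$, initially zero. The formulas for $\xi_i$ and $\neg\xi_i$ are, respectively,

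$$\Bigl(\bigvee_{j\le i}\neg\xi_j\Bigr)\wedge\bigwedge_{j<i}(\xi_i\vee\xi_j)\qquad\text{and}\qquad\Bigl(\xi_i\vee\bigvee_{j<i}\neg\xi_j\Bigr)\wedge\bigwedge_{j<i}(\neg\xi_i\vee\xi_j).$$

This is a Boolean system of polynomial size with $T=W=2^d-1$. Build its network with $\beta=1-\delta$, and put $t=T-1$.

Add a node $o$ with no incoming arcs and three outgoing arcs, all with multiplier $\beta$.

- The initially chosen arc leads into a separate cycle of two nodes. Its rewards are set so that this arc always offers $10t-5$.
- The arc $e^+$ has reward 0 and leads to the entry for $\alpha$ in $R_t$.
- The arc $e^-$ has reward 12 and leads to the entry for $\neg\alpha$ in $R_t$.

Choose $k$, and the arc order for Cunningham's rule, by Remark 8. For Random-Edge, a polynomially bounded $k$ makes the run regular with probability at least $2/3$. The proof of Remark 8 also shows that the new arcs are served in every round. It remains to show that in such a run $e^+$ enters exactly when the machine accepts.

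Before $\theta_t$, the arc $e^+$ offers $\lesssim10t-10$ and is not eligible. The interval $[\theta_t,\theta_{t+1})$ contains a full round.

Suppose that the machine accepts. During this interval $e^+$ offers $\gtrsim10t$, while $e^-$ offers $\lesssim10t-2$ by Remark 4(b). Once $e^+$ has been served, it must be the arc chosen at $o$.

Suppose that the machine rejects. During this interval $e^+$ offers $\lesssim10t-14$ and is not eligible. Once $e^-$ has been served,

$$\pi(o)\gtrsim10t+12=10W+2.$$

By Remark 3, $e^+$ offers $\lesssim10W$ at every later policy, whether or not the run remains regular. So $e^+$ never enters. ∎

## 7. LIMITS OF GENERALITY

The boundary drawn in [6] concerns monotonicity of the potentials, which holds for all networks with positive multipliers. Theorem 2 shows that the protection against stalling ends much sooner. Cyclic and random pricing have polynomially bounded degenerate sequences when every multiplier is 1, and superpolynomial ones when four multipliers differ from 1. We have not settled the cases of one, two or three such multipliers.

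The bounds concern particular rules. They do not cover every cyclic order, since an order fitted to the network can pass through a whole line in one revolution. Nor do they cover Dantzig's rule, which Post and Ye [13] proved strongly polynomial on deterministic MDPs. The construction also needs multipliers very close to 1: the number $1/\delta$ exceeds the number of simulated moves.

Finally, the exponent $\sqrt n$ for Random-Edge arises because each of $\Theta(d)$ bits is protected by lines of length $\Theta(d)$, so that no line fails during $2^d$ moves. Whether Random-Edge can need $2^{\Omega(n)}$ pivots on a deterministic MDP with $O(n)$ actions remains open.
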